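# Classification of Decision Surfaces That Can Be Linearised in Every Pose

Claude

*Autonomous unpublished manuscript*

## Abstract

One embedding of $\mathbb R^n$ into $\mathbb R^{n+2}$ turns every sphere into a hyperplane. We determine which other shapes become half-spaces, in all their poses, under one finite-dimensional feature map. The map is arbitrary: it need not be equivariant, continuous or measurable. For $n\ge2$, a bounded shape has this property if and only if it is given near each point by a single polynomial inequality. We prove a sharp lower bound on the number of features in terms of the degree of this polynomial in the conformal embedding. Among bounded shapes, only those bounded by disjoint spheres can be represented with fewer than $n(n+3)/2$ features, and none with fewer than $n+2$. Analytic features represent exactly the same shapes as $\mathrm E(n)$-equivariant features, whereas smooth features represent strictly more.

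## 1 Introduction

Spherical neurons (Perwass et al., 2003; Melnyk et al., 2021) classify a point by a linear function of its conformal embedding. Moving the sphere changes only the weights. Melnyk et al. (2024) built $\mathrm O(n)$-equivariant neurons on this property. Melnyk et al. (2026) extended them to $\mathrm E(n)$ and offered the construction as a basis for further study of geometric decision surfaces. This raises the question of which surfaces can replace the sphere, and of whether learned, non-equivariant features allow more of them.

If the span of the features is invariant under motions, the answer is classical, since finite-dimensional invariant spaces of continuous functions consist of polynomials (Loewner, 1959; Anselone & Korevaar, 1964; see Lee & Kondor, 2026, for the affine group). A classifier, however, uses only signs. We therefore ask only that every pose of a shape be representable, and assume nothing about the features. Our contributions, presented in Section 3, are the following:

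- We classify the bounded shapes representable by arbitrary features, and all shapes representable by analytic or by equivariant features (Theorem 4).
- We prove a sharp lower bound on the number of features (Proposition 3) and deduce the optimality of spheres (Corollary 5).
- We prove the underlying rigidity theorem, which extracts a rational map from arbitrary features and an arbitrary boundary (Theorem 1).

Section 4 gives worked examples.

## 2 Background

### 2.1 Motions and Generic Points

Let $n\ge2$ and $G=\mathrm{SE}(n)$, with elements $g=(R,t)$ acting by $gx=Rx+t$ and with Lie algebra $\mathfrak g$. The stabiliser of $s\in\mathbb R^n$ is $H_s$. Its Lie algebra $\mathfrak h_s$ consists of the fields $x\mapsto J(x-s)$ with $J$ skew-symmetric.

For $s\ne s'$, the sum $\mathfrak h_s+\mathfrak h_{s'}$ contains $\mathfrak h_{s''}$ for each $s''$ on the line $ss'$. It also contains all translations orthogonal to $s-s'$. Hence two distinct points give algebras that generate $\mathfrak g$, and three non-collinear points give algebras that span $\mathfrak g$.

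A set is *meagre* if it is a countable union of nowhere dense sets, and *residual* if its complement is meagre. A property holds *generically* if it holds on a residual set. For this, it suffices that every non-empty open set has a non-empty open subset on which the property holds generically. Preimages of meagre sets under submersions are meagre. By the Kuratowski–Ulam theorem, a residual subset of $G$ is residual in the coset $gH_s$ for generic $gs$ (Oxtoby, 1980).

We write $A\doteq A'$ if the two sets differ by a meagre set. Each Borel set agrees in this sense with a unique *regular open* set, that is, one equal to the interior of its closure. A *shape* is a regular open set $K$, and its *decision surface* is $\partial K$. Since punctured balls are connected, $\partial K$ has no isolated points.

### 2.2 Lifts

A map $\phi:\mathbb R^n\to\mathbb R^D$, $D\ge1$, is a *lift* of $K$ of *width* $D$ if for every $g\in G$ there is $w_g\in\mathbb R^D$ with

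$$\{x: w_g^\top\phi(x)>0\}\doteq gK. \tag{1}$$

No regularity is required of $\phi$ or of $g\mapsto w_g$. Any classifier that is correct off the decision surface satisfies (1).

The lift is *equivariant* if $\phi(gx)=\rho(g)\phi(x)$ for a continuous representation $\rho$ of $\mathrm E(n)$. It is then real-analytic, since $\phi(x)=\exp(\sum_i x_iA_i)\phi(0)$ for some matrices $A_i$.

**Dimension complexity.** Embeddings of concept classes into half-spaces were studied by Ben-David et al. (2002). On finite domains, the least width is the sign rank (see Hatami et al., 2022). Bun & Juvekar (2026) use rotational averaging to prove exponential lower bounds for intersections of two half-spaces as the dimension grows. We fix the dimension and use one feature map on the whole space.

**Planarizations.** The closest geometric results concern sufficiently smooth maps from a planar domain to $\mathbb{RP}^3$ that send lines into planes. Apart from two degenerate families, they are rational on an open subset (Timorin, 2012; Petrushchenko & Timorin, 2016; see also Khovanskii, 1980). Theorem 1 is a rationality statement of this type with arbitrary dimensions, arbitrary surfaces, and no smoothness.

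### 2.3 Spherical Neurons and Conformal Degree

The conformal embedding is $\mathbf X=(x,-1,-\tfrac12\|x\|^2)$. Let $\mathcal P_e$ be the space of functions $P(x,\|x\|^2)$ with $P$ a polynomial of degree at most $e$. Equivalently, these are the forms of degree $e$ in $\mathbf X$. The *conformal degree* $\operatorname{cdeg}p$ of a non-zero polynomial is the least $e$ with $p\in\mathcal P_e$. Spherical neurons compute $\mathcal P_1$.

The space of harmonic polynomials of degree at most $e$ on $\mathbb R^n$ has dimension

$$d_n(e)=\binom{n+e}{n}-\binom{n+e-2}{n}=\binom{n+e-1}{n-1}+\binom{n+e-2}{n-1}.$$

Counting polynomials in $(x,\sigma)$ modulo $\sigma-\|x\|^2$, and comparing the last expression term by term, gives

$$\dim\mathcal P_e=d_{n+1}(e)\le(1+e/n)\,d_n(e). \tag{2}$$

The space $\mathcal P_e$ is $\mathrm E(n)$-invariant. Any basis of it is therefore an equivariant lift of $\{p>0\}$ for every $p\in\mathcal P_e$.

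We extend $x\cdot y$ and $\|x\|^2=x\cdot x$ bilinearly to $\mathbb C^n$, and call $\nu$ *null* if $\nu\cdot\nu=0$.

### 2.4 Classical Results Used

- **(Bony, 1969, Théorème 2.1.)** Let $C$ be relatively closed in an open set $\Omega\subset\mathbb R^m$, and let $\xi$ be a smooth vector field. Suppose that whenever an open ball in $\Omega\setminus C$ has a boundary point $y\in C$, the vector $\xi(y)$ is tangent to its boundary sphere. Then every integral curve of $\xi$ that meets $C$ stays in $C$.
- **(Chow–Rashevskii; Chow, 1939.)** If smooth vector fields and their iterated brackets span every tangent space of a connected manifold, any two points are joined by a chain of their integral curves.
- **(Kronecker; Gantmacher, 1959, Ch. XV.)** A series $\sum a_j\zeta^j$ is a rational function of degree at most $m$ if and only if the Hankel matrix $(a_{i+j+1})_{i,j\ge0}$ has rank at most $m$.
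- **(Separate rationality; Bochner & Martin, 1948, Ch. IX.)** A holomorphic function on a polydisc that is rational in each variable separately is rational.
- **(Borel, 1991, Theorem 10.4.)** A connected solvable linear algebraic group acting on a non-empty complex projective variety has a fixed point.
- **(Stratification; Bochnak et al., 1998.)** A real algebraic set is a finite union of locally closed analytic submanifolds, none of larger dimension than the set.

## 3 Theoretical Results

Complete proofs are given in Appendix A, in the same order as the statements.

### 3.1 Rigidity: Rational Structure in Arbitrary Features

A subspace-valued map is *continuous* if its dimension is locally constant and it is continuous into the Grassmannians. It is *rational* on an open set if its values are the graphs of a matrix of rational functions without poles there.

**Theorem 1.** *Let $O\subset\mathbb R^n$ be open, let $\mathcal X$ be residual in $O$, and let $L$ be a continuous map from $\mathcal X$ to subspaces of $\mathbb R^D$. Let $S\subset\mathbb R^n$ be a non-empty countable set without isolated points. Let $\Omega\subset G$ be non-empty and open, with $\Omega S\subset O$. Then there are $c\in S$, a non-empty open $\Omega'\subset\Omega$, and a rational map $U$ on $\Omega'c$ such that*

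$$L(gc)\subset U(gc)\subset\sum_{s\in S}L(gs)\qquad\text{for generic }g\in\Omega'. \tag{3}$$

In the application, $L(x)$ is spanned by cluster values of the features at $x$, and $S$ is dense in a piece of the decision surface. By (3), weights that annihilate the features along a moving surface also annihilate a rational family of subspaces containing them.

The proof studies the span on the right of (3) as a function of $g$. Rotating about a point of $S$ fixes one summand. This yields functional equations, which force the span to be analytic. Rotations act polynomially on Taylor coefficients, and this leads to rationality.

### 3.2 From Signs to Polynomials

We say that a linear space $V$ of polynomials *carries* a non-zero polynomial $p$ if $V$ contains a non-zero multiple of $p\circ g^{-1}$ for a non-meagre set of $g\in G$.

**Proposition 2.** *Let $K$ have a lift $\phi$ of width $D$. There is $\delta>0$ such that, for every open ball $B$ of radius $\delta$ meeting $K$,*

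$$K\cap B\doteq\{p>0\}\cap B$$

*for some polynomial $p$ carried by a space of dimension at most $D$. If $\phi$ is analytic and $K\neq\emptyset$, this also holds for $B=\mathbb R^n$.*

### 3.3 The Width Bound

**Proposition 3.** *If $V$ carries $p$, then $\dim V\ge d_n(\operatorname{cdeg}p)$. If also $p\in\mathcal P_1$ has degree two, then $\dim V\ge n+2$.*

The multiplier of $p\circ g^{-1}$ may depend arbitrarily on $g$, so $V$ need not be invariant. We handle this by a degeneration argument that replaces $V$ with a translation-invariant space of the same dimension.

### 3.4 Completing the Classification

A shape is *locally polynomial* if every point has a neighbourhood in which $K\doteq\{p>0\}$ for some polynomial $p$.

**Theorem 4.** *Let $K\subset\mathbb R^n$, $n\ge2$, be a shape.*

*(a) If $K$ has any lift of width $D$, then $K$ is locally polynomial, and the local polynomials can be chosen with*

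$$d_n(\operatorname{cdeg}p)\le D. \tag{4}$$

*(b) If $K$ is bounded, the following are equivalent: $K$ has a lift; $K$ has a $C^\infty$ lift; $K$ is locally polynomial.*

*(c) For any $K$, the following are equivalent: $K$ has an analytic lift; $K$ has an equivariant lift; $K\doteq\{p>0\}$ for one polynomial $p$. An analytic lift of width $D$ can be replaced by an equivariant lift of width at most $(1+e/n)D$, for some $e$ with $d_n(e)\le D$.*

The bound (4) is attained for every $n$ and every conformal degree (Section 4).

**Corollary 5.** *Let a non-empty bounded shape have a lift of width $D$. Then $D\ge n+2$. If $D<n(n+3)/2$, its decision surface is a finite union of disjoint spheres.*

Ellipsoids have lifts of width $n(n+3)/2+1$, so this threshold is optimal to within one.

### 3.5 Structural Implications

The homogeneous neuron of Melnyk et al. (2026) applies an invertible matrix to $\mathbf X$ when its centre is non-zero. Forms of degree $e$ in the output of one such neuron are therefore exactly $\mathcal P_e$. By Theorem 4(c), these forms describe every shape that an analytic network of any depth can classify in all poses by retraining its linear head. By Theorem 4(a), they do so locally for every network. Since $d_n(e)$ grows like $e^{n-1}$, the equivariant replacement in (c) has width $O_n(D^{n/(n-1)})$.

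Our results concern exact representation on $\mathbb R^n$. They give no approximation rates, and no bounds for features chosen separately for each finite sample. For unbounded shapes and non-analytic features, we prove only the necessary condition (a).

## 4 Demonstration

**Sharpness.** Let $p=\operatorname{Re}(x_1+ix_2)^e$ and $K=\{p>0\}$. The harmonic polynomials of degree at most $e$ give an equivariant lift of width $d_n(e)$. A polynomial describing $K$ near $0$ vanishes on the $e$ hyperplanes of $\{p=0\}$, so it is a multiple of $p$. It thus has degree at least $e$ along some complex line with null direction $(1,-i,0,\dots,0)$. Both $x$ and $\|x\|^2$ are affine along such lines, so its conformal degree is at least $e$. By (4), the least width of any lift of $K$ is exactly $d_n(e)$.

**Edges.** Cubes and lenses (intersections of two balls with crossing boundaries) have no lift. In a small ball $B$ about an edge point, $\partial K$ contains an open part, but not all, of $\{f=0\}\cap B$, where $f$ defines a hyperplane or a sphere. Suppose $p=f^mu$, with $f\nmid u$, describes $K$ in $B$. The sign change across that part forces $m$ to be odd. Then all of $\{f=0\}\cap B$ lies in $\partial K$, a contradiction.

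**Smooth features exceed equivariant features.** The oval $K=\{x_2^2<x_1-x_1^3,\ x_1>0\}\subset\mathbb R^2$ is bounded and locally polynomial, so it has a smooth lift. A global polynomial for $K$ would contain the irreducible cubic $x_1-x_1^3-x_2^2$ to an odd power. It would then also change sign across the branch in $x_1\le-1$. Hence $K$ has no equivariant lift of any width.

**Rotations are needed.** The features $(1,x_2,\exp x_1)$ represent all translates of $\{x_2>\exp x_1\}$. Its boundary is nowhere algebraic, so no finite set of features represents all its poses.

## 5 Conclusion

Representing one shape in every pose with a linear read-out forces its decision surface to be locally algebraic, whatever the features. Powers of the conformal embedding describe all such surfaces locally, and the sphere has the least width among bounded shapes. Approximate versions of this rigidity, and the classification of unbounded shapes under non-analytic features, remain open.

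## A Complete Derivations

### A.1 Rigidity: Proof of Theorem 1

We repeatedly replace $\Omega$ by a non-empty open subset. Step 5 uses averaging, in the tradition of regularity theory for transformation groups and functional equations (Montgomery & Zippin, 1955; Járai, 2005). The use of Taylor coefficients in Step 6 is in the spirit of Khovanskii (1980) and Timorin (2012).

**Step 1: Normalisation.** The set $G_0=\{g\in\Omega:gS\subset\mathcal X\}$ is residual in $\Omega$. For a ball $B$ meeting $S$, the dimension of $\sum_{s\in S\cap B}L(gs)$ is lower semicontinuous on $G_0$. Choose $B$ and a non-empty open subset of $\Omega$ so that the maximum of this dimension on the subset is as small as possible. Call this maximum $b$.

Replace $S$ by $S\cap B$, and shrink $\Omega$ within the chosen subset so that

$$W(g):=\sum_{s\in S}L(gs)$$

has dimension $b$ throughout $\Omega\cap G_0$. Then $W$ is continuous on $\Omega\cap G_0$. By minimality, for every open $B'$ meeting $S$,

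$$W(g)=\sum_{s\in S\cap B'}L(gs)\quad\text{on a dense, relatively open subset of }\Omega\cap G_0. \tag{5}$$

After shrinking, $W$ takes values in one affine chart of the Grassmannian. When we treat $W$ as a function, we mean its matrix in this chart.

Choose three disjoint balls meeting $S$. If $S$ is not contained in a line, choose them so that no line meets all three. By (5), after shrinking, they contain non-empty finite sets $T_1,T_2,T_3\subset S$ with

$$W(g)=\sum_{s\in T_j}L(gs)\qquad(g\in\Omega\cap G_0,\ j=1,2,3). \tag{6}$$

Put $T=T_1\cup T_2\cup T_3$.

**Step 2: Functional equations.** For $s\in T$, let $r_s$ be the least dimension of $W(g_1)\cap\dots\cap W(g_m)$ over all finite tuples in $\Omega\cap G_0$ with $g_1s=\dots=g_ms$. Call a tuple attaining $r_s$ *minimal over* the point $g_1s$. Shrinking $\Omega$ can only increase $r_s\le b$. We may therefore assume that every non-empty open $Y\subset\Omega$ contains a minimal tuple, for each $s\in T$.

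The dimension of an intersection is upper semicontinuous. Hence a minimal tuple stays minimal when multiplied on the left by a generic small translation. Apply this in $\{g\in Y:gs\in O'\}$ for each non-empty open $O'\subset Ys$. It follows that $Y$ contains a minimal tuple over generic $x\in Ys$. Using a countable base of sets $Y$, we find that generic $g\in\Omega\cap G_0$ has the following property:

> For every $s\in T$, every open $Y\subset\Omega$ meeting $gH_s$ contains a minimal tuple over $gs$.

Let $G^{(0)}$ be the set of these $g$. Let $G^{(k+1)}$ consist of the $g\in G^{(k)}$ for which $G^{(k)}$ is residual in $gH_s\cap\Omega$ for every $s\in T$. By Kuratowski–Ulam, $G_1=\bigcap_kG^{(k)}$ is residual in $\Omega$. It is also dense in $gH_s\cap\Omega$ for all $g\in G_1$ and $s\in T$.

**Lemma 6.** *Let $g\in G_1$ and $j\in\{1,2,3\}$. For each $s\in T_j$, let $Y_s\subset\Omega$ be an open set meeting $gH_s$. There are finitely many $s_i\in T_j$ and $h_i\in H_{s_i}$ with $gh_i\in Y_{s_i}\cap G_1$, and an analytic map $F$ defined near $(W(gh_i))_i$, such that*

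$$W(g')=F\big(W(g'h_1'),\dots,W(g'h_m')\big) \tag{7}$$

*whenever $g'$ is near $g$, each $h_i'\in H_{s_i}$ is near $h_i$, and $g'$ and all $g'h_i'$ lie in $G_0$.*

*Proof.* For each $s\in T_j$, take a minimal tuple in $Y_s$ over $gs$. Perturb it within $gH_s$ into $G_1$, which preserves minimality. Write the members of all these tuples as $gh_i$.

For nearby data, $E_s=\bigcap_{i:s_i=s}W(g'h_i')$ has dimension exactly $r_s$. Adding $g'$ to the tuple cannot lower this dimension, so $E_s\subset W(g')$. Also $L(g's)\subset E_s$, since $g'h_i's=g's$. By (6), $W(g')=\sum_{s\in T_j}E_s$.

Finally, on tuples of subspaces whose sum has a fixed dimension, the sum is locally the restriction of an analytic map defined on all nearby tuples. Indeed, select a basis of the sum from analytic local frames of the summands and take its span. Passing to orthogonal complements gives the same statement for intersections. Composing these maps gives $F$. $\square$

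**Step 3: Free parameters and continuity.** Fix $g_0\in G_1$. Apply Lemma 6 at $g_0$ with $j=1$, at each resulting point $g_0h$ with $j=2$, and at each resulting point $g_0hh'$ with $j=3$. The final arguments have the form $g_0hh'h''$, with $h\in H_s$, $h'\in H_{s'}$, $h''\in H_{s''}$ and $(s,s',s'')\in T_1\times T_2\times T_3$.

After right translation, the differential of $(h,h',h'')\mapsto hh'h''$ has image $\mathfrak h_s+\mathfrak h_{hs'}+\mathfrak h_{hh's''}$. This equals $\mathfrak g$ if $s,s',h's''$ are non-collinear. That condition excludes only a closed nowhere dense set of $h'\in H_{s'}$. We avoid it, for all $s''\in T_3$, by the choice of $Y_{s'}$ in the second application.

Let $\theta$ collect all the rotations used. We obtain a neighbourhood $Y_0$ of $g_0$, a parameter ball $\Theta$, *submersions* $a_i:\Theta\to G$, and an analytic map $F$ with

$$W(g)=F\big(W(ga_1(\theta)),\dots,W(ga_m(\theta))\big)\qquad(g\in Y_0,\ \theta\in\Theta). \tag{8}$$

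All arguments lie in $\Omega$. For each $\theta$, the identity holds for generic $g$. By continuity on $G_0$, it holds whenever $g$ and all $ga_i(\theta)$ lie in $G_0$.

Now let $g\in Y_0$ be arbitrary, and let $g_k\to g$ with $g_k\in G_0\cap Y_0$. Since the $a_i$ are submersions, a generic $\theta$ puts all the points $ga_i(\theta)$ and $g_ka_i(\theta)$ in $G_0$. By (8), $W(g_k)$ converges. Hence $W$ extends continuously to $Y_0$.

Replace $\Omega$ by a coordinate ball in $Y_0$. Lemma 6 remains valid there, and we derive (8) again, with a new $Y_0$ and with all arguments in this ball. Since $W$ is now continuous on $\Omega$, (7) and (8) hold without the restriction to $G_0$.

**Step 4: Propagation.** Let $Y\subset\Omega$ be non-empty and open. Let $\Delta(Y)$ be the set of $g\in\Omega$ for which there are finitely many $k_i\in G$ with $gk_i\in Y$, and an analytic $F$, such that

$$W(g')=F\big((W(g'k_i))_i\big)\quad\text{for all }g'\text{ near }g.$$

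This set is open and contains $Y$. We claim that it is dense in $\Omega$.

Let $C=\Omega\setminus\operatorname{int}\overline{\Delta(Y)}$. Consider an open coordinate ball $A\subset\Omega\setminus C$ with a boundary point $y\in C$.

Suppose that, for some $j$, none of the cosets $yH_s$, $s\in T_j$, is tangent to $\partial A$ at $y$. Then each of them meets $A$, so $ys\in As$. The set $(\Delta(Y)\cap A)s$ is open and dense in the open set $As$. Hence, for generic $g$ near $y$, we have $g\in G_1$, and $gH_s$ meets $\Delta(Y)$ for all $s\in T_j$. Lemma 6 with $Y_s=\Delta(Y)$, followed by substitution, gives $g\in\Delta(Y)$. This contradicts $y\in C$.

Thus for each $j$ there is $s_j\in T_j$ with $yH_{s_j}$ tangent to $\partial A$. If $S$ is not contained in a line, this is impossible, since the $\mathfrak h_{s_j}$ span $\mathfrak g$. If $S$ lies in a line, then $\mathfrak h_s\subset\mathfrak h_{s_1}+\mathfrak h_{s_2}$ for every $s\in T$, so all the cosets $yH_s$ are tangent.

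In both cases, Bony's theorem applies to every left-invariant field in $\mathfrak h_s$, $s\in T$. These fields generate $\mathfrak g$. By Chow–Rashevskii, $C$ is empty or equals $\Omega$. Since $C$ misses $Y$, it is empty, which proves the claim.

**Step 5: Analyticity.** Take a coordinate ball $Y$ with compact closure in $Y_0$. For each $g\in\overline Y$, Step 4 and the submersion property give a $\theta$ with all $ga_i(\theta)\in\Delta(Y)$. Substituting into (8) gives, near this $(g,\theta)$, a relation of the same form with *all arguments in $Y$*. The new maps $\theta\mapsto a_i(\theta)k$ are still submersions.

Cover $\overline Y$ by finitely many such relations $(F_\alpha,a_{\alpha i})$, valid on $Y_\alpha\times\Theta_\alpha$. Choose $\psi_\alpha\in C_c(Y_\alpha)$ summing to one on $\overline Y$, and $\eta_\alpha\in C_c(\Theta_\alpha)$ of integral one. Let $\mathcal B$ be the Banach space of continuous complex matrix-valued functions on $\overline Y$. For $v\in\mathcal B$ near $W$, define

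$$\mathcal N(v)(g)=\sum_\alpha\psi_\alpha(g)\int F_\alpha\Big(\big(v(ga_{\alpha i}(\theta))\big)_i\Big)\,\eta_\alpha(\theta)\,d\theta,$$

using holomorphic extensions of the $F_\alpha$. The map $\mathcal N$ is holomorphic near $W$.

For $\gamma\in G$ near the identity, put $W_\gamma(g)=W(\gamma g)$. The map $\gamma\mapsto W_\gamma\in\mathcal B$ is continuous. Applying the relations at $\gamma g$ gives $\mathcal N(W_\gamma)=W_\gamma$.

Each map $(g,\theta)\mapsto(g,ga_{\alpha i}(\theta))$ is a submersion. Integration over its fibres gives

$$\mathcal N'(W)v(g)=\int_Y\kappa(g,y)\,v(y)\,dy,$$

where $dy$ is Haar measure and $\kappa$ is continuous with compact support in $\overline Y\times Y$. Approximate $\kappa$ uniformly by a smooth kernel $\kappa_0$, also compactly supported in $\overline Y\times Y$, whose operator $P$ satisfies $\|\mathcal N'(W)-P\|<1$.

The map $\Psi(v)=v-\mathcal N(v)+Pv$ then has an invertible derivative at $W$, and hence a local holomorphic inverse. Since $\Psi(W_\gamma)=PW_\gamma$,

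$$W_\gamma=\Psi^{-1}(PW_\gamma). \tag{9}$$

For small $\xi\in\mathfrak g$, put $z(\tau)=PW_{\exp\tau\xi}$. Invariance of Haar measure gives, for small $\sigma$,

$$z(\tau+\sigma)(g)=\int\kappa_0\big(g,\exp(-\sigma\xi)y\big)\,W_{\exp\tau\xi}(y)\,dy.$$

Thus $z'(\tau)=P_\xi W_{\exp\tau\xi}$, where $P_\xi$ is a bounded operator depending linearly on $\xi$. By (9),

$$z'=P_\xi\Psi^{-1}(z),\qquad z(0)=PW.$$

This is a holomorphic differential equation in $\mathcal B$. For small $\xi$, its unique solution on $[0,1]$ depends analytically on $\xi$. By (9), $\gamma\mapsto W_\gamma$ is analytic near the identity, so $W$ is analytic on $Y$. Replace $\Omega$ by $Y$.

**Step 6: Rational dependence on rotations.** Let $A(g)=[-W(g),\,I]$, so that the subspace $W(g)$ is $\ker A(g)$. For $s\in\mathbb R^n$, define

$$\Lambda(s,g)=\{v:A(gh)v=0\text{ for all }h\in H_s\text{ near the identity}\}\subset W(g).$$

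By analyticity, $\Lambda(s,\cdot)$ is constant on connected components of $gH_s\cap\Omega$. Moreover, $\Lambda(s,g)=\ker M(s,g)$, where $M$ stacks $A$ and all its iterated derivatives along a basis of left-invariant fields in $\mathfrak h_s$. We take this basis affine in $s$. The entries of $M$ are then polynomial in $s$ and analytic in $g$.

If $s\in S$, $g\in\Omega$ and $gs\in\mathcal X$, approximating $g$ from $G_0$ gives $L(gs)\subset W(g)$. Applying this along $gH_s$ gives

$$L(gs)\subset\Lambda(s,g)\subset W(g). \tag{10}$$

Let $\mu$ be the maximal rank of $M$ on $S\times\Omega$, attained with $g=g_1$. The algebraic set $\{s:\operatorname{rank}M(s,g)\le\mu\text{ for all }g\}$ contains $S$. Write it as a finite union of locally closed analytic submanifolds. In a finite cover of a non-empty space by locally closed sets, some member has non-empty interior. Hence one submanifold $Z$ contains a non-empty relatively open subset of $S$ on which $M(\cdot,g_1)$ has rank $\mu$. Fix $c$ in this subset.

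Choose a small connected coordinate neighbourhood $Z_1\subset Z$ of $c$ and a small ball $\Omega_1\ni g_1$, such that one $\mu\times\mu$ minor is non-zero on $Z_1\times\Omega_1$. There $\Lambda$ is analytic, and it depends only on $(s,gs)$. Explicitly, $\Lambda(s,g)=U(s,gs)$, where $U(s,x)$ is $\Lambda(s,\cdot)$ evaluated at the motion that has the rotation part of $g_1$ and sends $s$ to $x$. Let $f(s,x)$ be an analytic frame of $U$.

Since $S$ has no isolated points, there is $c'\in S\cap Z_1$ with $c'\neq c$. By (5) and (10), for generic $g\in\Omega_1$, the space $W(g)$ is spanned by the frames $f(s,gs)$, $s\in Z_1$. It is therefore spanned by the Taylor coefficients at $s=c'$ of

$$s\longmapsto f\big(s,\ gc'+R(s-c')\big),$$

where $R$ is the rotation part of $g$.

Let $\mathcal R$ be the ring of functions on $\Omega_1$ that are polynomials in $R$ with coefficients analytic in $gc'$. It is an integral domain. Let $\mathcal F$ be its field of fractions. The entries of the Taylor coefficients above lie in $\mathcal R$, so the entries of $W$ lie in $\mathcal F$ by Cramer's rule.

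The derivatives of $R$ and of $gc'$ along a left-invariant field are linear in $R$. Hence $\mathcal F$ is closed under these derivatives, and it contains the entries of $M(c,\cdot)$. By Cramer's rule again, $U(c,x)$ is the graph of an analytic matrix, each entry $u$ of which satisfies

$$u(gc)=\frac{P_1(R,gc')}{P_2(R,gc')},\qquad P_1,P_2\in\mathcal R,\quad P_2\ne0. \tag{11}$$

**Step 7: From circles to lines.** It remains to show that $u$ is rational. Let $N$ bound the degrees in $R$ in (11). Choose orthonormal $e_1,e_2$ with $c-c'=\ell e_1$, $\ell>0$, and put $\nu=\ell(e_1-ie_2)/2$. Let $h_\vartheta\in H_{c'}$ be the rotation by $\vartheta$ in this plane, and put $\zeta=\exp(i\vartheta)-1$. With $x=gc$,

$$u(gh_\vartheta c)=u\Big(x+\zeta R\nu-\frac{\zeta}{1+\zeta}R\bar\nu\Big). \tag{12}$$

Since $gh_\vartheta c'=gc'$, (11) shows that (12) is rational in $\zeta$ of degree at most $2N$ whenever $P_2(R,gc')\ne0$.

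Extend $u$ holomorphically to a complex ball about $g_1c$. The Hankel minors of the series (12) are polynomial in $R$ and holomorphic in $x$. Those of order $2N+1$ vanish on a non-empty open set of real pairs $(x,R)$. They therefore vanish for all $x$ in the complex ball and all $R\in\mathrm{SO}(n,\mathbb C)$.

Multiply $R$ on the right by the complex rotation $\nu\mapsto\lambda\nu$, $\bar\nu\mapsto\lambda^{-1}\bar\nu$. Replacing $\zeta$ by $\zeta/\lambda$ and letting $\lambda\to\infty$ turns (12), coefficient by coefficient, into $u(x+\zeta R\nu)$. Replacing $\zeta$ by $\lambda\zeta$ and letting $\lambda\to0$ gives $u(x-\zeta R\bar\nu)$. The bound on the Hankel rank passes to both limits.

Thus $u$ is rational along every line in any of the directions $R\nu$ and $R\bar\nu$. These directions span $\mathbb C^n$. By separate rationality in a basis chosen among them, $u$ is rational. Take $U=U(c,\cdot)$, and choose $\Omega'\subset\Omega_1$ so that $\Omega'c$ avoids the denominators' zeros. Then (10) gives (3). $\square$

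### A.2 From Signs to Polynomials: Proof of Proposition 2

We first attach a continuous object to an arbitrary map.

**Lemma 7.** *Let $O\subset\mathbb R^n$ be open and $\Phi:O\to\mathbb R^m$ arbitrary. There are a residual $\mathcal X\subset O$ and a continuous subspace-valued map $L$ on $\mathcal X$, with $\Phi(x)\in L(x)$, that have the following property. If $w^\top\Phi\ge0$ generically on an open set $A_+\subset O$, and $w^\top\Phi\le0$ generically on an open set $A_-\subset O$, then $w\perp L(x)$ for every $x\in\mathcal X\cap\overline{A_+}\cap\overline{A_-}$.*

*Proof.* Let $E$ range over the open balls of $\mathbb R^m$ with rational centre and radius. Let $M_E$ be the union of the open balls of $O$ in which $\Phi^{-1}(E)$ is meagre. Remove from $O$ the meagre sets $\partial M_E$ and $\Phi^{-1}(E)\cap M_E$, and call the remainder $\mathcal X'$. For $x\in\mathcal X'$, put

$$C(x)=\{v:x\notin M_E\text{ for all }E\ni v\},\qquad L(x)=\operatorname{span}C(x).$$

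Then $\Phi(x)\in C(x)$.

Let $v\in C(x)$ and $E\ni v$. A whole neighbourhood of $x$ misses $M_E$. For $y\in\mathcal X'$ in this neighbourhood, $C(y)$ meets $\overline E$. Otherwise finitely many balls $E_i$ with $y\in M_{E_i}$ would cover $\overline E$, giving $y\in M_E$.

Thus every $v\in C(x)$ is approximated by vectors of $C(y)$ as $y\to x$. It follows that $\dim L$ is lower semicontinuous. It is therefore locally constant on a dense, relatively open set $\mathcal X\subset\mathcal X'$, and $L$ is continuous there.

If also $x\in\overline{A_+}\cap\overline{A_-}$, then $\Phi^{-1}(E)$ is non-meagre in both $A_+$ and $A_-$. So $E$ contains vectors $v_\pm$ with $\pm w^\top v_\pm\ge0$. Shrinking $E$ to $v$ gives $w^\top v=0$. $\square$

**Removing rational relations.** For a ball $O$, consider the vectors $a\in\mathbb R(x)^D$ with $a^\top\phi=0$ generically on $O$. They form a vector space $\operatorname{Rel}(O)$ over $\mathbb R(x)$, which can only grow as $O$ shrinks. Choose $O$ maximising its dimension, so that all sub-balls have the same relations. Let $\delta$ be half the radius of $O$. If $\phi$ is analytic, the identity theorem also permits $O=\mathbb R^n$.

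Let the columns of a polynomial $D\times r$ matrix $Q$ be a basis of $\operatorname{Rel}(O)^\perp$. Put $\chi=(Q^\top Q)^{-1}Q^\top\phi$, and $\chi=0$ where the inverse does not exist. Then $\phi=Q\chi$ generically on $O$. Moreover,

$$a\in\mathbb R(x)^r\text{ and }a^\top\chi=0\text{ generically on a ball in }O\quad\Longrightarrow\quad a=0. \tag{13}$$

Indeed, $Q(Q^\top Q)^{-1}a$ then lies in $\operatorname{Rel}(O)$, and multiplying it by $Q^\top$ gives $a=0$.

Let $N$ bound the degrees in $Q$, and let $\mathcal Q$ be the space of $r$-vectors of polynomials of degree at most $N$. Fix $B$ as in the proposition and a non-empty open $\Omega\subset G$ with $\Omega B\subset O$.

**Lemma 8.** *Let $K'$ be any shape. For generic $g\in\Omega$, the following holds. If $q\in\mathcal Q$ satisfies $q^\top\chi\ge0$ generically on $g(B\cap K')$ and $q^\top\chi\le0$ generically on $g(B\setminus\overline{K'})$, then $q=0$ on $g(B\cap\partial K')$.*

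*Proof.* Define $\Phi(x)\in\mathcal Q^*$ by $\Phi(x)(q)=q(x)^\top\chi(x)$, and take $\mathcal X$ and $L$ from Lemma 7. Let $S$ be a countable dense subset of $B\cap\partial K'$, which we may assume non-empty. It has no isolated points. For generic $g$ we have $gS\subset\mathcal X$, and then every $q$ as in the statement annihilates $\sum_{s\in S}L(gs)$.

Let $B'$ be a ball meeting $S$. Apply Theorem 1 to $S\cap B'$ and to any non-empty open subset of $\Omega$, obtaining $c$, $\Omega'$ and $U$. For generic $x\in\Omega'c$, we have $\Phi(x)\in U(x)$.

The annihilator of $U(x)$ has a basis $q_i^{(x)}\in\mathcal Q$ that depends rationally on $x$ and has no poles on $\Omega'c$. The rational vector $x\mapsto q_i^{(x)}(x)$ annihilates $\chi(x)$ generically there, so it is zero by (13). Thus every $q$ annihilating $U(x)$ satisfies $q(x)=0$. By (3), for generic $g\in\Omega'$, every $q$ as in the statement vanishes at $gc$.

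The open subset of $\Omega$ was arbitrary. Hence, for generic $g\in\Omega$, every such $q$ has a zero in $g(S\cap B')$. Letting $B'$ run through a countable base, these zeros are dense in $g(B\cap\partial K')$. $\square$

**Division.** Put $q_g=Q^\top w_g\in\mathcal Q$, so that $q_g^\top\chi=w_g^\top\phi$ generically on $O$. Since $B$ meets $K$, (1) gives $q_g\neq0$ for $g\in\Omega$. By Lemma 8, some non-zero polynomial vanishes on $B\cap\partial K$. Let $p_1,\dots,p_m$ be its distinct irreducible factors over $\mathbb R$.

For $I\subset\{1,\dots,m\}$, put $p_I=\prod_{i\in I}p_i$. Let $K_I$ be the shape with $K_I\doteq K\mathbin\triangle\{p_I<0\}$. Then $B\cap\partial K_I\subset\bigcup_i\{p_i=0\}$.

Take $g$ generic in the sense of Lemma 8 for all the shapes $K_I$. Write

$$q_g\circ g=p_1^{k_1}\cdots p_m^{k_m}\,q',$$

where no $p_i$ divides all components of $q'$. Let $I=\{i:k_i\text{ is odd}\}$. Then $q'\circ g^{-1}\in\mathcal Q$ satisfies the sign conditions of Lemma 8 for $K_I$. Hence

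$$B\cap\partial K_I\subset\bigcup_i\{p_i=0,\ q'=0\}.$$

Each $p_i$ is coprime to some component of $q'$, so the set on the right has dimension at most $n-2$. Its complement in $B$ is connected and dense. Therefore $K_I\cap B\doteq B$ or $K_I\cap B\doteq\emptyset$. This says that $K\cap B\doteq\{p>0\}\cap B$ with $p=p_I$ or $p=-p_I$.

There are finitely many choices of $I$. Hence, on a non-meagre set of $g$, the same $I$ occurs and the same component $j$ of $q_g$ is non-zero. This component is a multiple of $p\circ g^{-1}$. Thus $V=\{(Q^\top w)_j:w\in\mathbb R^D\}$ carries $p$. $\square$

### A.3 The Width Bound: Proof of Proposition 3

We may assume that $V$ is finite-dimensional and that $e=\operatorname{cdeg}p\ge1$. Complexify $V$, and let $N$ bound its degrees.

The set of classes $[p']\in\mathbb P(\mathbb C[x]_{\le N})$ having a non-zero multiple in $V$ is Zariski closed, being the projection of the projective variety $\{([p'],[u]):p'u\in V\}$. A non-meagre subset of $G$ is Zariski dense in $\mathbb C^n\rtimes\mathrm{SO}(n,\mathbb C)$. So this closed set contains the orbit closure of $[p]$ under complex motions.

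**Degenerating the polynomial.** Write $p=P(x,\|x\|^2)$ with $\deg P=e$, and let $P_e(x,\sigma)$ be the top-degree part of $P$. If $P_e(\nu,\sigma)$ vanished for all null $\nu$ and all $\sigma$, the square-free polynomial $\|x\|^2$ would divide $P_e$. Replacing that factor by $\sigma$ would lower the conformal degree. Hence there are a null $\nu\neq0$ and $x_0\in\mathbb C^n$ with

$$\alpha:=P_e(\nu,\,2x_0\cdot\nu)\ne0.$$

Write $x=x_0+z\nu+z'\bar\nu+y$ with $y\cdot\nu=y\cdot\bar\nu=0$. The complex motion $(z,z',y)\mapsto(\lambda z,\lambda^{-1}z',y)$ preserves $\|x-x_0\|^2$. It therefore sends $(x,\|x\|^2)$ to $\lambda z\,(\nu,2x_0\cdot\nu)+O(1)$ as $\lambda\to\infty$, and it sends $p$ to $\alpha\lambda^ez^e+O(\lambda^{e-1})$.

So the orbit closure contains $[z^e]$, where $z$ is an affine function whose gradient is a non-zero null vector. The closure is invariant under complex motions and under conjugation. Rotations and conjugation together act transitively on null directions. Hence

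$$V\text{ contains a non-zero multiple of }(\omega\cdot x+a)^e\quad\text{for all null }\omega\ne0\text{ and all }a\in\mathbb C. \tag{14}$$

**Degenerating the space.** The subspaces of $\mathbb C[x]_{\le N}$ of dimension $\dim V$ that satisfy (14) form a non-empty projective variety. It is invariant under the connected solvable group of maps $x\mapsto\lambda x+t$. Borel's theorem gives a fixed point $V_0$. This space is graded and closed under differentiation.

Let $k\le e$, and let $q$ be a form of degree $k$ such that $q(\partial)$ annihilates the degree-$k$ part of $V_0$. Then $q(\partial)$ annihilates all of $V_0$. Indeed, if $f\in V_0$ is homogeneous of degree $j\ge k$, all derivatives of order $j-k$ of the form $q(\partial)f$ vanish.

For null $\omega\neq0$, take $f=(\omega\cdot x)^mu\in V_0$ with $m\ge e$ and $\omega\cdot x\nmid u$. Then

$$0=q(\partial)f\equiv\frac{m!}{(m-k)!}\,q(\omega)\,(\omega\cdot x)^{m-k}u\pmod{(\omega\cdot x)^{m-k+1}}.$$

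So $q(\omega)=0$ for all null $\omega$, and $q$ is divisible by $\|\cdot\|^2$. The pairing $(q,f)\mapsto q(\partial)f$ on forms of degree $k$ is non-degenerate. Hence the degree-$k$ part of $V_0$ has dimension at least $\dim\mathbb C[x]_k-\dim\mathbb C[x]_{k-2}$. Summing over $0\le k\le e$ gives $\dim V\ge d_n(e)$.

**Spheres.** Let $p\in\mathcal P_1$ have degree two. Apply Borel's theorem to the translation group, acting on the subspaces of dimension $\dim V$ that contain a non-zero multiple of every complex translate of $p$. We obtain a space $V_0$ that is closed under differentiation and contains a multiple $f\neq0$ of $p$.

The top form of $f$ is divisible by $\|x\|^2$, which is not constant along any complex direction. Hence $\partial_vf$ has degree exactly $\deg f-1\ge1$ for every $v\ne0$. Thus $f,\partial_1f,\dots,\partial_nf,1$ are independent elements of $V_0$, and $\dim V\ge n+2$. $\square$

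### A.4 Completing the Classification: Proofs of Theorem 4 and Corollary 5

**Parts (a) and (c).** Part (a) follows from Propositions 2 and 3, with $p=-1$ on balls that miss $K$. For (c), an equivariant lift is analytic. An analytic lift of width $D$ gives, by the same propositions, a global $p$ with $d_n(e)\le D$, where $e=\operatorname{cdeg}p$. A basis of $\mathcal P_e$ is then an equivariant lift, and (2) bounds its width.

**Part (b).** It remains to construct a smooth lift of a bounded, locally polynomial $K$. By compactness, there are $\delta>0$ and $N$ such that every set of diameter at most $\delta$ has a neighbourhood in which $K\doteq\{p>0\}$, with $p\ne0$ and $\deg p\le N$.

Take a smooth non-negative partition of unity $\beta_i(x)=\beta(x/\varepsilon-i)$, $i\in\mathbb Z^n$, with supports of diameter at most $\delta$. There is an integer $\ell$, independent of $g$, such that all supports meeting $g\overline K$ have indices in a cube $J_g=j_g+\{0,\dots,\ell\}^n$.

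For $i\in J_g$, let $p_{g,i}$ be a local polynomial for $gK$ on the support of $\beta_i$. Lagrange interpolation gives a polynomial $I_g(i,x)$ of total degree at most $m=n\ell+N$, with $I_g(i,\cdot)=p_{g,i}$ for $i\in J_g$. Define

$$F_g(i,x)=I_g(i,x)-M_g\,(1+\|i\|^2)^m\sum_{a=1}^n\prod_{k=0}^{\ell}\big(i_a-(j_g)_a-k\big)^2.$$

The last sum is zero on $J_g$ and at least one at all other lattice points. On the support of $\beta_i$, we have $\|x\|=O(1+\|i\|)$. So a sufficiently large constant $M_g$ makes $F_g(i,x)<0$ whenever $i\notin J_g$ and $\beta_i(x)>0$.

At generic $x$, all active terms of $\sum_i\beta_i(x)F_g(i,x)$ are therefore positive if $x\in gK$, and negative otherwise. The degree of $F_g$ is at most $m'=2m+2\ell+2$, independently of $g$. Hence the finitely many smooth features

$$\phi_{\alpha,\gamma}(x)=x^\alpha\sum_{i\in\mathbb Z^n}i^\gamma\beta_i(x),\qquad|\alpha|+|\gamma|\le m',$$

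form a lift of $K$. $\square$

**Corollary 5.** We have $d_n(2)=n(n+3)/2\ge n+2$, so we may assume $D<d_n(2)$. By Propositions 2 and 3, all local polynomials lie in $\mathcal P_1$. Thus, in a ball about each of its points, $\partial K$ coincides with a sphere or a hyperplane $\Pi$.

Two such surfaces that share an open piece are equal. Hence the set of points of $\Pi$ near which $\partial K$ coincides with $\Pi$ is open and closed in $\Pi$, and so it is all of $\Pi$. Boundedness excludes hyperplanes. By compactness, $\partial K$ is a finite union of disjoint spheres.

At any boundary point, the local polynomial therefore has degree two. The last part of Proposition 3 gives $D\ge n+2$. $\square$
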